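\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\RT}{\R^{d+1}_{0,T}}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\renewcommand{\theproblem}{\Alph{problem}}
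\numberwithin{equation}{section}

\title[A short proof for singular-controller vs.\ stopper games]{A short proof of the variational characterisation\\ of singular-controller vs.\ stopper games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{zero-sum games, singular control, optimal stopping, variational inequalities, gradient constraints, penalisation, Bernstein method}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Bovo, De Angelis and Issoglio on finite-horizon zero-sum games between a stopper and a singular controller of a locally non-degenerate diffusion in $\R^d$. Under their assumptions, with slightly less smoothness, the game has a value, the value is the maximal Sobolev solution of a variational inequality with obstacle and gradient constraints, and it is optimal to stop on reaching the contact set. The proof uses one sequence of equations with Lipschitz penalties and one Bernstein estimate. As in the original proof, the stopper reacts to the controlled state. An example shows that the value can fail to exist if she must instead fix one stopping time for all controls.
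\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a game played on $[0,T]$ around the $d$-dimensional process
\[
\ud X_s=b(X_s)\,\ud s+\sigma(X_s)\,\ud W_s+n_s\,\ud\nu_s .
\]
A controller chooses the direction $n$ and the non-decreasing process $\nu$, at a price $f$ per unit of displacement. A stopper chooses when play ends. She collects these payments, a running reward $h$ and a final reward $g$. Bovo, De Angelis and Issoglio \cite[Thm.~3.3]{BDI} identified the value of the game with the maximal $W^{1,2,p}_{loc}$ solution of quadratic growth of
\[
\min\big\{\max\{\partial_tu+\cL u-ru+h,\ g-u\},\ f-|\nabla u|\big\}=0,\qquad u(T,\cdot)=g(T,\cdot),
\]
where $\cL$ generates the uncontrolled process and $r\ge 0$ is the discount rate. They also found an optimal stopping rule. Their hypotheses, recalled in Section~\ref{sec:setting}, include $|\nabla g|\le f$ and one-sided bounds on the time dependence of the data. The data may be unbounded, $f$ may vanish, and ellipticity is only local. We prove their theorem in this generality.

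One point in the statement needs care. The lower value is displayed in \cite{BDI} as a supremum over stopping times that do not depend on the control, whereas the proof there uses a stopping time that does. With the displayed definition taken literally, the value need not exist (Appendix~\ref{app:example}). We therefore let the stopper observe the controlled state, which is the sense in which the theorem is proved in \cite{BDI}. The upper value, the variational problem and the optimality statement are unchanged.

The proof in \cite{BDI} uses a penalty of quadratic growth in $\nabla u$, truncated data and three approximation parameters. It needs a boundary gradient estimate and three Bernstein estimates (Lemma~4.8, Propositions~4.9 and~5.1, and Lemma~5.8 there), the latter carried out on further smoothings of the equation. It also needs representations of the penalised equations by auxiliary games, and an analysis of SDEs with unbounded or non-Lipschitz feedback. We work instead with the single family of equations
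\begin{equation}\label{eq:intro}
\partial_tu+\cL u-ru+h+\big(K_2-k(u-g)\big)^+=k\Big(\sqrt{1+|\nabla u|^2}-\sqrt{1+f^2}\Big)^+,\qquad k\in\N,
\end{equation}
where $K_2$ is a constant from the hypotheses. Both penalties are globally Lipschitz in $(u,\nabla u)$, so Picard iteration solves \eqref{eq:intro} on a cylinder without a priori estimates. The obstacle $g$ is a subsolution, so the first penalty is at most $K_2$. The second penalty calls only for controls of speed at most $k$, which are automatically admissible. The one substantial step is a local bound on the second penalty (Proposition~\ref{prop:key}), and we obtain it without a preliminary gradient bound.

Games of control and stopping were studied by Maitra and Sudderth \cite{MS} and Karatzas and Sudderth \cite{KS}, and with singular controls in one dimension by Hernandez-Hernandez et al.\ \cite{HSZ}. Work after \cite{BDI} treats constrained control directions \cite{BDP1}, degenerate diffusions \cite{BDP2}, the half-line \cite{BD1}, saddle points \cite{BD2} and finer regularity \cite{BM}. The papers \cite{BDP1,BD1} take their interior estimates from \cite{BDI}, and we know of no other proof of the theorem considered here.

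Our tools have a long history. Bounding a gradient penalty by Bernstein's method goes back to Evans \cite{Evans}; see also Zhu \cite{Zhu} and Hynd \cite{Hynd}. From \cite{BDI} we keep three ideas: the condition $|\nabla g|\le f$ gives the obstacle term a favourable sign in that computation; an upper bound on $\partial_tu$ is enough to complete it; and the last jump should be treated separately in It\^o's formula. Bounded obstacle penalties come from Lewy and Stampacchia \cite{LS}. Approximation by controls of bounded speed is classical, as is verification by mollification (see Fleming and Soner \cite[Ch.~VIII]{FS}). We also use Bony's maximum principle \cite{Bony,Lions} and the absorption argument familiar from weighted interior estimates \cite[Ch.~6]{GT}. Our contribution is the combination \eqref{eq:intro} and the shorter argument that it permits.

Section~\ref{sec:notation} fixes notation and lists the linear theory that we quote. Section~\ref{sec:setting} states the theorem. Section~\ref{sec:pen} treats the penalised equation, and Section~\ref{sec:VI} completes the proof. The appendix contains the proofs of three lemmas on linear operators, and the example.

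\section{Notation and Linear Theory}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\nabla$, $D^2$ for the spatial gradient and Hessian. Let $B_m=\{x\in\R^d:|x|<m\}$ and
\[
\RT=[0,T]\times\R^d,\qquad \cO_m=[0,T)\times B_m .
\]
The parabolic boundary of $Q=[t,S)\times B_m$ is $\partial_PQ=\overline Q\setminus Q$. Open sets and neighbourhoods are relative to $\RT$. In particular, they may contain points with $t=0$.

A continuous function $w$ is in $C^{0,1}$ if $\nabla w$ is continuous, and in $C^{1,2}$ if $\partial_tw$ and $D^2w$ are continuous too. Throughout, $p\in(d+2,\infty)$ is fixed. The space $W^{1,2,p}$ consists of the functions with $w,\partial_tw,\nabla w,D^2w\in L^p$. The subscript $loc$ means that this holds near each point. Thus $W^{1,2,p}_{loc}(\RT)$ requires integrability up to time $T$.

For coefficients as in Assumption~\ref{ass:sde} below, $a=\sigma\sigma^\top$ and $r\ge0$, put
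\[
\cL w=\tfrac12\mathrm{tr}(aD^2w)+\langle b,\nabla w\rangle,\qquad \cP w=\partial_tw+\cL w-rw .
\]
We quote three textbook results; see \cite[Lemma~II.3.3, Thm.~IV.9.1 and \S IV.10]{LSU}, and also \cite[Ch.~5]{Kry08}.
\begin{itemize}
\item[(L1)] On a bounded cylinder $Q$ over a ball, $W^{1,2,p}(Q)$ embeds compactly in $C^{0,1}(\overline Q)$.
\item[(L2)] Let $Q=[t,T)\times B_m$. For each $\phi\in L^p(Q)$ there is a unique $w\in W^{1,2,p}(Q)$ with $\cP w=\phi$ a.e.\ and $w=0$ on $\partial_PQ$. The linear map $\phi\mapsto w$ is bounded.
\item[(L3)] Let $Q_\ell=(0,\ell^2)\times B_\ell$. Every $w\in W^{1,2,p}(Q_1)$ satisfies
\[
\|w\|_{W^{1,2,p}(Q_{1/2})}\le C\big(\|w\|_{L^p(Q_1)}+\|\cP w\|_{L^p(Q_1)}\big).
\]
Here $C$ depends only on $d$, $p$, bounds for $a,b,r$ on $B_1$, and the ellipticity and Lipschitz constants of $a$ on $B_1$.
\end{itemize}

The next two lemmas are standard too. Their short proofs are in Appendices~\ref{app:int} and~\ref{app:moll}.

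\begin{lemma}\label{lem:int}
In {\rm(i)} and {\rm(ii)}, $C$ depends only on $m$, $p$, $T$ and the operator $\cP$.
\begin{itemize}
\item[(i)] If $w\in W^{1,2,p}(\cO_{m+1})$ and $w(T,\cdot)=0$, then
\[
\|w\|_{W^{1,2,p}(\cO_m)}\le C\big(\|w\|_{L^\infty(\cO_{m+1})}+\|\cP w\|_{L^\infty(\cO_{m+1})}\big).
\]
\item[(ii)] If $w\in W^{1,2,p}(\cO_m)$, $w(T,\cdot)=0$, $0<\ell\le1$ and $Q=[0,T)\times(x+B_\ell)\subset\cO_m$, then
\[
|\nabla w(t,x)|\le C\big(\ell^{-1}\|w\|_{L^\infty(Q)}+\ell\,\|\cP w\|_{L^\infty(Q)}\big),\qquad t\in[0,T].
\]
\item[(iii)] If $U\subset[0,T)\times\R^d$ is open, $w\in W^{1,2,p}_{loc}(U)$ and $\nabla(\cP w)\in L^p_{loc}(U)$, then $\nabla w\in W^{1,2,p}_{loc}(U)$. In particular $D^2w$ is continuous in $U$.
\end{itemize}
\end{lemma}

\begin{lemma}[Bony's maximum principle]\label{lem:max}
Let $U\subset[0,T)\times\R^d$ be open. Let $w\in W^{1,2,p}_{loc}(U)$ satisfy $(\partial_t+\cL)w\ge\gamma$ a.e., with $\gamma$ continuous on $U$. If $w$ has a local maximum at $z_0\in U$, then $\gamma(z_0)\le0$.
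\end{lemma}

\section{Setting and Main Result}\label{sec:setting}

Let $W$ be a $d'$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. For $t\in[0,T]$, let $\cT_t$ be the set of stopping times with values in $[0,T-t]$. Let $\cA_t$ be the set of pairs $(n,\nu)$ in which $n$ is progressively measurable with values in the unit sphere of $\R^d$, and $\nu$ is adapted, non-decreasing and right-continuous, with $\nu_{0-}=0$ and $\E[\nu_{T-t}^2]<\infty$. Given $x\in\R^d$ and $(n,\nu)\in\cA_t$, the state $X=X^{[n,\nu]}$ solves
\begin{equation}\label{eq:sde}
X_s=x+\int_0^sb(X_\lambda)\,\ud\lambda+\int_0^s\sigma(X_\lambda)\,\ud W_\lambda+\int_{[0,s]}n_\lambda\,\ud\nu_\lambda,\qquad X_{0-}=x .
\end{equation}
We abbreviate $Z_s=(t+s,X_s)$ and $Z_{s-}=(t+s,X_{s-})$. The controller minimises, and the stopper maximises,
\[
\cJ_{t,x}(n,\nu,\tau)=\E\Big[e^{-r\tau}g(Z_\tau)+\int_0^\tau e^{-rs}h(Z_s)\,\ud s+\int_{[0,\tau]}e^{-rs}f(Z_s)\circ\ud\nu_s\Big].
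\]
A jump is charged along its segment. That is, with $\nu^c$ the continuous part of $\nu$,
\begin{equation}\label{eq:circ}
\int_{[0,\tau]}e^{-rs}f(Z_s)\circ\ud\nu_s=\int_0^\tau e^{-rs}f(Z_s)\,\ud\nu^c_s+\sum_{0\le s\le\tau}e^{-rs}\!\int_0^{\Delta\nu_s}\!f(t+s,X_{s-}+\lambda n_s)\,\ud\lambda .
\end{equation}

A closed set $D\subset\RT$ defines the stopping rule $\tau_D(n,\nu)=\inf\{s\ge0:Z_s\in D\}\wedge(T-t)$. The lower and upper values are
\begin{equation}\label{eq:values}
\begin{aligned}
\underline v(t,x)&=\sup_D\inf_{(n,\nu)\in\cA_t}\cJ_{t,x}\big(n,\nu,\tau_D(n,\nu)\big),\\
\overline v(t,x)&=\inf_{(n,\nu)\in\cA_t}\sup_{\tau\in\cT_t}\cJ_{t,x}(n,\nu,\tau).
\end{aligned}
\end{equation}
Clearly $\underline v\le\overline v$. When they agree, we call $v=\underline v=\overline v$ the value of the game. The variational problem is that of \cite{BDI}.

\begin{problem}\label{prb:A}
Find $u\in W^{1,2,p}_{loc}(\RT)$, with $|u(t,x)|\le c(1+|x|^2)$ for some $c$, such that
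\[
u\ge g\quad\text{and}\quad|\nabla u|\le f\quad\text{on }\RT,\qquad u(T,\cdot)=g(T,\cdot),
\]
and, for $\cC=\{u>g\}$ and $\cI=\{|\nabla u|<f\}$,
\[
\cP u+h\ge0\ \text{ a.e.\ in }\cC,\qquad \cP u+h\le0\ \text{ a.e.\ in }\cI,\qquad \cP u+h=0\ \text{ everywhere in }\cC\cap\cI .
\]
\end{problem}

\begin{assumption}[Dynamics]\label{ass:sde}
The maps $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d'}$ are locally Lipschitz and have at most linear growth. The matrix $a=\sigma\sigma^\top$ is uniformly positive definite on each bounded set.
\end{assumption}

\begin{assumption}[Payoffs]\label{ass:pay}
The functions $f,g,h:\RT\to[0,\infty)$ satisfy, for some positive constants $K_0,K_1,K_2$:
\begin{itemize}
\item[(i)] $f^2,g\in C^{1,2}(\RT)$ and $h\in C^{0,1}(\RT)$;
\item[(ii)] $f$, $g-K_0t$ and $h-K_0t$ are non-increasing in $t$;
\item[(iii)] $g+h\le K_1(1+|x|^2)$;
\item[(iv)] $|\nabla g|\le f$;
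\item[(v)] $\Theta:=\cP g+h\ge-K_2$.
\end{itemize}
\end{assumption}

These are Assumptions 3.1 and 3.2 of \cite{BDI} with three requirements omitted: continuous differentiability of $b$ and $\sigma$, H\"older continuity of the functions and derivatives in (i), and polynomial growth of $f$. By standard SDE theory (\cite[\S2.5]{Kry80} and localisation), \eqref{eq:sde} has a unique solution, and $X^*=\sup_{s\le T-t}|X_s|$ satisfies
\begin{equation}\label{eq:mom}
\E[(X^*)^q]\le C\big(1+|x|^q+\E[\nu_{T-t}^q]\big),\qquad q=2,4,
\end{equation}
with $C$ independent of $t$, $x$ and the control.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:sde} and~\ref{ass:pay}, the two values in \eqref{eq:values} coincide. The value $v$ solves Problem~\ref{prb:A}, and every solution $w$ of that problem satisfies $w\le v$. The rule
\[
\tau_*(n,\nu)=\inf\{s\ge0:v(Z_s)=g(Z_s)\}\wedge(T-t)
\]
is optimal for the stopper, in the sense that
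\[
v(t,x)=\inf_{(n,\nu)\in\cA_t}\cJ_{t,x}\big(n,\nu,\tau_*(n,\nu)\big)\qquad\text{for all }(t,x)\in\RT .
\]
\end{theorem}

\begin{remark}
Give the stopper any class of maps $\cA_t\to\cT_t$ that contains the rules $\tau_D$. The resulting lower value lies between $\underline v$ and $\overline v$, so it also equals $v$. The expression $\sup_{\tau\in\cT_t}\inf_{(n,\nu)}\cJ_{t,x}$ displayed in \cite{BDI} allows only constant maps, and Appendix~\ref{app:example} shows that it can be strictly smaller. The closed-loop meaning of optimality is also spelled out in \cite[Rem.~2.5]{BDP1}.
\end{remark}

\section{Penalised Problem and A Priori Estimates}\label{sec:pen}

\subsection{The penalised problem and its solution}
Fix $k\in\N$, let $F=\sqrt{1+f^2}\in C^{1,2}(\RT)$, and set
\begin{gather*}
\beta[w]=\big(K_2-k(w-g)\big)^+,\qquad \psi[w]=k\big(\sqrt{1+|\nabla w|^2}-F\big)^+,\\
\cG[w]=\cP w+h+\beta[w]-\psi[w].
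\end{gather*}
Note that $\psi[w]>0$ exactly where $|\nabla w|>f$. Since $s\mapsto\sqrt{1+s^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$,
\begin{equation}\label{eq:speed}
\psi[w]\le k(|\nabla w|-f)^+ .
\end{equation}
In this section $R=k^3+1$. The radius is chosen so that a control of speed $k$ is unlikely to bring the state near $\partial B_R$.

\begin{problem}\label{prb:B}
Find $u_k\in W^{1,2,p}(\cO_R)$ with $\cG[u_k]=0$ a.e.\ in $\cO_R$ and $u_k=g$ on $\partial_P\cO_R$.
\end{problem}

\begin{lemma}\label{lem:exist}
Problem~\ref{prb:B} has a unique solution.
\end{lemma}

\begin{proof}
For $w\in C^{0,1}(\overline\cO_R)$ let $\Gamma w=g+y$, where $y$ is given by (L2) with right-hand side $\psi[w]-\beta[w]-\Theta$. By (L1), $\Gamma$ maps $C^{0,1}(\overline\cO_R)$ to itself, and its fixed points are the solutions of Problem~\ref{prb:B}.

Let $\|w\|_t$ be the supremum of $|w|+|\nabla w|$ over $[t,T]\times\overline B_R$. The function $\phi=\cP(\Gamma w-\Gamma w')$ satisfies $|\phi(s,\cdot)|\le k\|w-w'\|_s$. By uniqueness in (L2), $\Gamma w-\Gamma w'$ agrees on $[t,T]\times B_R$ with the solution on $\cO_R$ whose right-hand side is $\phi\one_{[t,T]}$. Hence (L1) and (L2) give
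\[
\|\Gamma w-\Gamma w'\|_t^p\le C\int_t^T\|w-w'\|_s^p\,\ud s ,
\]
with $C$ independent of $t,w,w'$. Iterating, $\|\Gamma^jw-\Gamma^jw'\|_0^p\le\frac{(CT)^j}{j!}\|w-w'\|_0^p$. So a power of $\Gamma$ is a contraction.
\end{proof}

From now on $\beta_k=\beta[u_k]$ and $\psi_k=\psi[u_k]$. Both are continuous on $\overline\cO_R$.

\subsection{Bounds by comparison}

\begin{lemma}\label{lem:comp}
Let $Q=[0,S)\times B_R$ with $S\le T$, and let $w_1,w_2\in W^{1,2,p}(Q)$. If $\cG[w_1]\ge0\ge\cG[w_2]$ a.e.\ in $Q$ and $w_1\le w_2$ on $\partial_PQ$, then $w_1\le w_2$ in $Q$.
\end{lemma}

\begin{proof}
Otherwise, for small $\eps>0$, the function $w=w_1-w_2-\eps(S-t)$ has a positive maximum at some $z_0\in Q$. Almost everywhere,
\[
(\partial_t+\cL)w\ge\eps+r(w_1-w_2)+\big(\beta[w_2]-\beta[w_1]\big)+\big(\psi[w_1]-\psi[w_2]\big).
\]
The right-hand side is continuous. It is at least $\eps$ at $z_0$, where $w_1>w_2$ and $\nabla w_1=\nabla w_2$. This contradicts Lemma~\ref{lem:max}.
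\end{proof}

\begin{lemma}\label{lem:bounds}
There is $K_3$, independent of $k$, such that on $\cO_R$
\[
g\le u_k\le K_3(1+|x|^2),\qquad 0\le\beta_k\le K_2,\qquad \partial_tu_k\le K_0(1+T)\ \text{ a.e.}
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:comp} three times. First, $\psi[g]=0$, so $\cG[g]=\Theta+K_2\ge0$. Hence $u_k\ge g$, and therefore $\beta_k\le K_2$.

Next, linear growth of $b$ and $\sigma$ gives $c>0$ with $\cL(1+|x|^2)\le c(1+|x|^2)$. Put
\[
V=(K_1+K_2)e^{(c+1)(T-t)}(1+|x|^2).
\]
Then $V\ge g$ and $\cG[V]\le-V+h+K_2\le0$. Hence $u_k\le V$.

Finally, fix $s\in(0,T)$ and define, on $Q=[0,T-s)\times B_R$,
\[
w(t,x)=u_k(t+s,x)-K_0s(1+T-t).
\]
Assumption~\ref{ass:pay}(ii) gives
\begin{gather*}
(w-g)(t,x)\le(u_k-g)(t+s,x),\qquad \psi[w](t,x)\le\psi_k(t+s,x),\\
(\cP w+h)(t,x)\ge(\cP u_k+h)(t+s,x).
\end{gather*}
Thus $\cG[w](t,x)\ge\cG[u_k](t+s,x)=0$. The first inequality also shows that $w\le g\le u_k$ on $\partial_PQ$. Hence $w\le u_k$, which gives $u_k(t+s,x)-u_k(t,x)\le K_0(1+T)s$.
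\end{proof}

\subsection{The bound on the gradient penalty}

\begin{proposition}\label{prop:key}
Let $m\in\N$ and $\xi(x)=1-|x|^2/m^2$. There is a constant $C(m)$ such that $\xi^2\psi_k\le C(m)$ on $\overline\cO_m$ for all $k\ge m$.
\end{proposition}

\begin{proof}
We drop the index $k$ and put $N=\sqrt{1+|\nabla u|^2}$. Positive constants $c,C,C_1,C_2$ may depend on $m$ but not on $k$. Let $M$ be the maximum of $\xi^2\psi$ on $\overline\cO_m$, attained at $z_0=(t_0,x_0)$. We may assume $M>0$. Since $\xi=0$ on $\partial B_m$ and $\psi(T,\cdot)=\psi[g](T,\cdot)=0$, the point $z_0$ lies in the open set $U=\cO_m\cap\{\psi>0\}$.

\smallskip
\emph{Step 1: a differential inequality in $U$.}
The right-hand side of $\cP u=\psi-\beta-h$ has a spatial gradient in $L^p$. By Lemma~\ref{lem:int}(iii), $\nabla u\in W^{1,2,p}_{loc}(U)$ and $D^2u$ is continuous in $U$. Consequently $N^2\in W^{1,2,p}_{loc}(U)$, and $\nabla\psi$ is continuous in $U$. Differentiating the equation, we find that a.e.\ in $U$
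\begin{align*}
(\partial_t+\cL)N^2={}&\sum_{i=1}^d\langle a\nabla u_{x_i},\nabla u_{x_i}\rangle+2r|\nabla u|^2+2\langle\nabla u,\nabla\psi-\nabla\beta-\nabla h\rangle\\
&-\sum_{i=1}^du_{x_i}\big(\mathrm{tr}(a_{x_i}D^2u)+2\langle b_{x_i},\nabla u\rangle\big).
\end{align*}
In $U$ we have $|\nabla u|>f\ge|\nabla g|$, so
\[
-\langle\nabla u,\nabla\beta\rangle=k\one_{\{\beta>0\}}\langle\nabla u,\nabla u-\nabla g\rangle\ge0 .
\]
The first sum is at least $c|D^2u|^2$, and the last is at most $CN(|D^2u|+N)$ in modulus. Young's inequality gives $(\partial_t+\cL)N^2\ge c|D^2u|^2-CN^2-2N|\nabla\psi|$. On the other hand, the equation and Lemma~\ref{lem:bounds} give
\[
0\le\psi=\partial_tu+\cL u-ru+h+\beta\le C(|D^2u|+N).
\]
Combining the two,
\begin{equation}\label{eq:bern}
(\partial_t+\cL)N^2\ge c\psi^2-CN^2-2N|\nabla\psi|\qquad\text{a.e.\ in }U .
\end{equation}

\smallskip
\emph{Step 2: the maximum point.}
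Let $\Phi=F+(M/k)\xi^{-2}$ on $\cO_m$. Then $N\le F+\psi/k\le\Phi$, with equality at $z_0$. So $N^2-\Phi^2$ has a maximum at $z_0$. Since $F\ge1$, we have $|\partial_t\Phi|+\xi|\nabla\Phi|+\xi^2|D^2\Phi|\le C\Phi$, and hence $(\partial_t+\cL)\Phi^2\le C\Phi^2/\xi^2$. Lemma~\ref{lem:max} and \eqref{eq:bern} now yield
\[
c\psi^2\le CN^2/\xi^2+2N|\nabla\psi|\qquad\text{at }z_0 .
\]
At that point $\nabla(\xi^2\psi)=0$, so $|\nabla\psi|\le C\psi/\xi$. Thus $c(\xi\psi)^2\le CN^2+CN\xi\psi$, which forces $\xi\psi\le C_1N$ at $z_0$. With $\xi_0=\xi(x_0)$, this reads
\begin{equation}\label{eq:M1}
M\le C_1\,\xi_0N(z_0).
\end{equation}

\smallskip
\emph{Step 3: absorption.}
Let $\delta\in(0,\frac14]$ and $\ell=\delta\xi_0$. Because $|\nabla\xi|\le2$ on $B_m$, the ball $x_0+B_\ell$ lies in $B_m$, and $\xi\ge\xi_0/2$ on it. On $[0,T)\times(x_0+B_\ell)$ we therefore have
\[
|u-g|\le C,\qquad|\cP(u-g)|=|\psi-\beta-\Theta|\le4M/\xi_0^2+C .
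\]
Lemma~\ref{lem:int}(ii), applied to $u-g$, gives
\begin{equation}\label{eq:M2}
\xi_0N(z_0)\le C_2(\delta^{-1}+\delta M),
\end{equation}
with $C_2$ independent of $\delta$. Fix $\delta$ so that $C_1C_2\delta\le\frac12$. Then \eqref{eq:M1} and \eqref{eq:M2} give $M\le2C_1C_2/\delta$.
\end{proof}

\section{The Variational Inequality}\label{sec:VI}

We first pass to the limit in Problem~\ref{prb:B}. We then prove one inequality for each player.

\begin{proposition}\label{prop:limit}
A subsequence of $(u_k)$ converges locally uniformly to a solution $u$ of Problem~\ref{prb:A}.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bounds} and Proposition~\ref{prop:key}, the functions $u_k-g$ and $\cP(u_k-g)=\psi_k-\beta_k-\Theta$ are bounded on $\cO_{m+1}$, uniformly in $k\ge m+2$. By Lemma~\ref{lem:int}(i), these $u_k$ are bounded in $W^{1,2,p}(\cO_m)$. A diagonal subsequence therefore converges to some $u$, weakly in $W^{1,2,p}(\cO_m)$ and, by (L1), in $C^{0,1}(\overline\cO_m)$, for every $m$.

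The limit satisfies $g\le u\le K_3(1+|x|^2)$ and $u(T,\cdot)=g(T,\cdot)$. It satisfies $|\nabla u|\le f$ because $\psi_k/k\to0$. On a compact subset of $\cC$ we eventually have $\beta_k=0$ along the subsequence, so $\cP u_k+h\ge0$ there. On a compact subset of $\cI$ we eventually have $\psi_k=0$, so $\cP u_k+h\le0$ there. Both inequalities pass to the weak limit.

In particular $\cP u=-h$ a.e.\ in the open set $\cC\cap\cI\subset[0,T)\times\R^d$. By Lemma~\ref{lem:int}(iii), $D^2u$ is continuous in this set. By the equation, so is $\partial_tu$. Hence the equation holds at every point of $\cC\cap\cI$.
\end{proof}

For $(t,x)\in[0,T]\times B_m$ and $(n,\nu)\in\cA_t$, let
\[
\rho_m=\inf\{s\ge0:X_s\notin B_m\}\wedge(T-t).
\]
Both inequalities rest on the following form of Dynkin's formula, proved by mollification in Appendix~\ref{app:moll}. Its last integral is defined as in \eqref{eq:circ}, with $\langle\nabla w,n_s\rangle$ in place of $f$ and without the jump at time $\zeta$.

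\begin{lemma}\label{lem:dynkin}
Let $w\in W^{1,2,p}(\cO_{m+1})$ satisfy $w(T,\cdot)=g(T,\cdot)$ and $\cP w\ge\gamma$ a.e., where $\gamma$ is bounded and Borel on $\cO_{m+1}$. Let $\zeta\le\rho_m$ be a stopping time such that, almost surely, $\gamma$ is continuous at $Z_s$ for every $s<\zeta$. Then
\[
w(t,x)\le\E\Big[e^{-r\zeta}w(Z_{\zeta-})-\int_0^\zeta e^{-rs}\gamma(Z_s)\,\ud s-\int_{[0,\zeta)}e^{-rs}\langle\nabla w(Z_s),n_s\rangle\circ\ud\nu_s\Big].
\]
If instead $\cP w\le\gamma$ a.e., the reverse inequality holds.
\end{lemma}

\begin{proposition}\label{prop:stopper}
Let $w$ be any solution of Problem~\ref{prb:A} and let $D=\{w=g\}$. Then
\[
w(t,x)\le\cJ_{t,x}\big(n,\nu,\tau_D(n,\nu)\big)\qquad\text{for all }(t,x)\in\RT\text{ and }(n,\nu)\in\cA_t .
\]
\end{proposition}

\begin{proof}
The weak derivatives of a Sobolev function vanish a.e.\ on its zero set \cite[Lemma~7.7]{GT}. Applying this to $w-g$, and then to $\nabla(w-g)$ on time slices, gives $\cP w=\cP g$ a.e.\ in $D$. Hence $\cP w\ge\gamma$ a.e., where $\gamma=\cP g$ on $D$ and $\gamma=-h$ elsewhere. This $\gamma$ is locally bounded, and it is continuous at each point outside the closed set $D$.

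Write $\tau=\tau_D(n,\nu)$, take $m>|x|$, and apply Lemma~\ref{lem:dynkin} with $\zeta=\tau\wedge\rho_m$. The constraint $|\nabla w|\le f$ gives $-\langle\nabla w,n_s\rangle\le f$, and also
\[
w(Z_{\zeta-})\le w(Z_\zeta)+\int_0^{\Delta\nu_\zeta}f(t+\zeta,X_{\zeta-}+\lambda n_\zeta)\,\ud\lambda .
\]
Since $f,h\ge0$, we may extend the integrals up to $\tau$ and obtain
\[
w(t,x)\le\E\big[e^{-r\zeta}w(Z_\zeta)\big]+\E\Big[\int_0^\tau e^{-rs}h(Z_s)\,\ud s+\int_{[0,\tau]}e^{-rs}f(Z_s)\circ\ud\nu_s\Big].
\]
Almost surely $\zeta=\tau$ for all large $m$. By \eqref{eq:mom} and the quadratic growth of $w$, the first expectation tends to $\E[e^{-r\tau}w(Z_\tau)]$. Finally $w(Z_\tau)=g(Z_\tau)$, because $Z$ is right-continuous and $D$ is closed and contains $\{T\}\times\R^d$.
\end{proof}

\begin{proposition}\label{prop:controller}
There is a constant $C$ such that
\[
\overline v(t,x)\le u_k(t,x)+C(1+|x|^4)/k\qquad\text{for all }k\in\N,\ t\in[0,T]\text{ and }|x|<k^3 .
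\]
\end{proposition}

\begin{proof}
Let $m=k^3$, so that $u_k$ is defined on $\overline\cO_{m+1}$. We first find a smooth, compactly supported vector field $\alpha$ with $|\alpha|\le k$ and
\begin{equation}\label{eq:feedback}
\langle\alpha,\nabla u_k\rangle+f|\alpha|+\psi_k\le1/k\qquad\text{on }\overline\cO_m .
\end{equation}
For $z\in\overline\cO_m$, let $\alpha_z=-k\nabla u_k(z)/|\nabla u_k(z)|$ if $\psi_k(z)>0$, and $\alpha_z=0$ otherwise. By \eqref{eq:speed}, the constant vector $\alpha_z$ makes the left-hand side of \eqref{eq:feedback} non-positive at $z$. By continuity it satisfies \eqref{eq:feedback} near $z$. The left-hand side is convex in $\alpha$, so a smooth partition of unity combines finitely many of the $\alpha_z$ into the required field.

The SDE with drift $b+\alpha(t+s,\cdot)$, diffusion coefficient $\sigma$ and initial point $x$ has a unique strong solution $Y$. Let $\rho$ be its exit time from $B_m$, capped at $T-t$. Define $(n,\nu)$ by
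\[
n_s\,\ud\nu_s=\alpha(t+s,Y_s)\one_{\{s<\rho\}}\,\ud s ,
\]
with $n_s$ a fixed unit vector when the right-hand side vanishes. Then $\nu_{T-t}\le kT$, so $(n,\nu)\in\cA_t$. Moreover $X^{[n,\nu]}=Y$ up to time $\rho=\rho_m$.

Let $\tau\in\cT_t$ and $\zeta=\tau\wedge\rho_m$. We have $\cP u_k\le\psi_k-h$ and $u_k\ge g$. Lemma~\ref{lem:dynkin} and \eqref{eq:feedback} give
\[
u_k(t,x)\ge\E\Big[e^{-r\zeta}g(Z_\zeta)+\int_0^\zeta e^{-rs}\big(h-\psi_k-\langle\alpha,\nabla u_k\rangle\big)(Z_s)\,\ud s\Big]\ge\cJ_{t,x}(n,\nu,\zeta)-\frac Tk .
\]
On $\{\zeta<\tau\}$ we have $X^*\ge m$, and no control is exerted after $\zeta$. By Assumption~\ref{ass:pay}(iii) and \eqref{eq:mom},
\begin{align*}
\cJ_{t,x}(n,\nu,\tau)-\cJ_{t,x}(n,\nu,\zeta)&\le K_1(1+T)\,\E\big[(1+(X^*)^2)\one_{\{X^*\ge m\}}\big]\\
&\le Cm^{-2}\,\E[(X^*)^4]\le Ck^{-6}(|x|^4+k^4).
\end{align*}
The control does not depend on $\tau$, so taking the supremum over $\tau$ proves the claim.
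\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u$ be the solution from Proposition~\ref{prop:limit}. Passing to the limit along the subsequence in Proposition~\ref{prop:controller} gives $\overline v\le u$. By Proposition~\ref{prop:stopper}, every solution $w$ of Problem~\ref{prb:A} then satisfies
\[
w(t,x)\le\inf_{(n,\nu)\in\cA_t}\cJ_{t,x}\big(n,\nu,\tau_{\{w=g\}}(n,\nu)\big)\le\underline v(t,x)\le\overline v(t,x)\le u(t,x).
\]
So $u$ is the maximal solution. For $w=u$ all the inequalities are equalities. Hence the value exists and equals $u$, and $\tau_*$ is optimal.
\end{proof}

\begin{remark}
Since $v$ does not depend on $p$, it belongs to $W^{1,2,p}_{loc}(\RT)$ for every $p<\infty$. The argument applies to any subsequence of $(u_k)$, so the whole sequence converges to $v$.
\end{remark}

\appendix
\section{}

\subsection{Proof of Lemma~\ref{lem:int}}\label{app:int}
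For (i) and (ii), extend $w$ by zero to times $t>T$. The extension is still in $W^{1,2,p}$, because $w(T,\cdot)=0$. Let $\tilde w(s,y)=w(t+\ell^2s,x+\ell y)$ on $Q_1$. The operator with coefficients $a(x+\ell y)$, $\ell b(x+\ell y)$ and $\ell^2r$ maps $\tilde w$ to $\ell^2(\cP w)(t+\ell^2s,x+\ell y)$. For these operators the constant in (L3) is uniform in $x\in B_m$ and $\ell\le1$. Hence
\[
\|\tilde w\|_{W^{1,2,p}(Q_{1/2})}\le C\big(\|w\|_{L^\infty(Q)}+\ell^2\|\cP w\|_{L^\infty(Q)}\big),\qquad Q=[0,T)\times(x+B_\ell).
\]
Taking $\ell=1$ and a finite covering of $\cO_m$ gives (i). By (L1), the left-hand side controls $|\nabla\tilde w(0,0)|=\ell|\nabla w(t,x)|$, which gives (ii).

For (iii), let $\Delta_\eps$ be the difference quotient with step $\eps$ in a coordinate direction $e$, and let $\hat w(t,x)=w(t,x+\eps e)$. Then
\[
\cP(\Delta_\eps w)=\Delta_\eps(\cP w)-\tfrac12\mathrm{tr}\big((\Delta_\eps a)D^2\hat w\big)-\langle\Delta_\eps b,\nabla\hat w\rangle .
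\]
The right-hand side and $\Delta_\eps w$ are locally bounded in $L^p$, uniformly in small $\eps$. By (L3), rescaled to small cylinders in $U$, the family $\Delta_\eps w$ is locally bounded in $W^{1,2,p}$. Let $\eps\to0$. Continuity of $D^2w$ follows from (L1).\qed

\subsection{Proofs of Lemmas~\ref{lem:max} and~\ref{lem:dynkin}}\label{app:moll}
Fix a smooth probability density $\eta$ with compact support in $(0,1)\times B_1$, and put $w^\eps(z)=\int w(z+\eps z')\eta(z')\,\ud z'$. This average uses only later times, so it is defined at $t=0$ too.

Suppose that $w$ is in $W^{1,2,p}$ on a neighbourhood, in $[0,\infty)\times\R^d$, of a compact set $K$. Then $w^\eps\to w$ and $\nabla w^\eps\to\nabla w$ uniformly on $K$. Since $a$ and $b$ are locally Lipschitz, H\"older's inequality gives
\begin{equation}\label{eq:comm}
|\cL w^\eps-(\cL w)^\eps|\le C\eps\big(|D^2w|+|\nabla w|\big)^\eps\le C\eps^{1-(d+1)/p}\longrightarrow0\qquad\text{uniformly on }K .
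\end{equation}
The operators $\partial_t$ and $w\mapsto rw$ commute with mollification.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $q(z)=|z-z_0|^4$. Then $w-q$ has a strict local maximum at $z_0$, so $w^\eps-q$ has local maxima at points $z_\eps\to z_0$. At $z_\eps$ its gradient vanishes, its Hessian is non-positive, and its time derivative is non-positive, also when $z_\eps$ has time coordinate $0$. By \eqref{eq:comm},
\[
\gamma^\eps(z_\eps)-o(1)\le(\partial_t+\cL)w^\eps(z_\eps)\le(\partial_t+\cL)q(z_\eps)=o(1).
\]
Letting $\eps\to0$ gives $\gamma(z_0)\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dynkin}]
Extend $w-g$ and $\gamma-\cP g$ by zero to times $t\ge T$, and define on $\overline\cO_m$
\[
w_\eps=g+(w-g)^\eps,\qquad\gamma_\eps=\cP g+(\gamma-\cP g)^\eps .
\]
Then $w_\eps\in C^{1,2}$ and $w_\eps\to w$ in $C^{0,1}(\overline\cO_m)$. By \eqref{eq:comm}, $\cP w_\eps\ge\gamma_\eps-o(1)$ uniformly on $\overline\cO_m$. The functions $\gamma_\eps$ are uniformly bounded, and they converge to $\gamma$ at each continuity point of $\gamma$ in $\cO_m$.

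Before time $\zeta$ the state stays in $B_m$, and by convexity so do the segments of its jumps. In particular the stochastic integral in It\^o's formula has mean zero, and
\[
w_\eps(t,x)=\E\Big[e^{-r\zeta}w_\eps(Z_{\zeta-})-\int_0^\zeta e^{-rs}\cP w_\eps(Z_s)\,\ud s-\int_{[0,\zeta)}e^{-rs}\langle\nabla w_\eps(Z_s),n_s\rangle\circ\ud\nu_s\Big].
\]
Insert the lower bound for $\cP w_\eps$ and let $\eps\to0$. Dominated convergence applies because $\E[\nu_{T-t}]<\infty$. The case $\cP w\le\gamma$ is the same, with the inequalities reversed.
\end{proof}

\subsection{The stopper must be allowed to react}\label{app:example}
Take $d=d'=1$, $T=4$, $r=0$, $b=0$, $\sigma=1/10$, $f=1$ and $g(t,x)=4-t$. Let $h=h(x)$ be smooth, with $0\le h\le2$, $h=2$ on $[-4,4]$ and $h=0$ outside $(-5,5)$. All the assumptions of \cite{BDI} hold, and
\[
\cJ_{0,0}(n,\nu,\tau)=4+\E\Big[\int_0^\tau\big(h(X_s)-1\big)\,\ud s+\nu_\tau\Big].
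\]
Given a control, let $\tau$ be the exit time of $X$ from $(-4,4)$, capped at $4$. The payoff is then $4+\E[\tau+\nu_\tau]$. Either $\tau=4$ or $\nu_\tau\ge4-|W_\tau|/10$. Since $\E|W_\tau|\le2$, it follows that $\overline v(0,0)\ge7.8$.

Now fix $\tau\in\cT_0$ first. Doing nothing costs the controller at most $4+\E[\tau]$. After a single jump to $6$ at time zero, $h(X_s)$ vanishes for all $s$ unless $\sup_{s\le4}|W_s|\ge10$. By Doob's inequality that event has probability at most $0.04$. So the jump costs at most $10+8\cdot0.04-\E[\tau]$. The smaller of the two bounds is at most their average, whence
\[
\sup_{\tau\in\cT_0}\inf_{(n,\nu)\in\cA_0}\cJ_{0,0}(n,\nu,\tau)\le7.16<7.8\le\overline v(0,0).
\]

\end{document}
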